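# Eulerian Orbits in the Inefficient Regime of the Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the original Minority Game, with sign payoff, real histories of length $m$, and $N$ agents who each draw two strategies uniformly from the full strategy space. Let $P=2^m\to\infty$. If $CP(\log m)^2/m\le N\le P^2$, we prove that with high probability exponentially many Eulerian trails of the de Bruijn graph are exact periodic orbits, for initial scores chosen to suit the strategies. On these orbits the scores are bounded and the outcomes following each history alternate perfectly. The range includes every fixed value of $\alpha=P/N$, however far inside the inefficient regime. With random histories and $\alpha\ge5$, by contrast, the scores drift from every initial state. We also prove that with high probability no tie-free Eulerian orbit exists when $N\le cP/m^3$. These orbits therefore disappear only when $\alpha$ reaches a power of the memory.

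## 1 Introduction

The Minority Game (MG) of Challet and Zhang [1] has two regimes, distinguished by the ratio $\alpha=P/N$ of histories to agents [2]. For small $\alpha$, each history is followed equally often by the two outcomes. For large $\alpha$, the outcome is predictable and the strategy scores drift. Statistical mechanics locates the transition at $\alpha_c\approx0.34$ for the linear payoff and describes the regime above it as independent of the initial scores [3,4]. These calculations replace the real history by a random one [5]. Their extensions to real histories [6,7] give quantitative corrections to the same picture.

Jefferies, Hart and Johnson [8] studied single realizations of the game as dynamical systems. They identified the efficient regime with motion along an Eulerian trail of the de Bruijn graph, and explained this motion when the quenched disorder is small. Related descriptions of the crowded game appear in Refs. [9,10]. For large disorder, Ref. [8] averages over histories and finds that a bias overcomes the restoring force on the scores. It also questions whether $\alpha$ suffices to classify an individual realization. This suggests a precise problem: how much disorder can an Eulerian orbit survive?

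We show that, for the sign payoff and the full strategy space, such orbits survive at every fixed $\alpha$. They exist up to $\alpha$ of order $m/(\log m)^2$, and tie-free ones cease to exist by $\alpha$ of order $m^3$. The reason is geometric. The de Bruijn graph can be traversed so that, at each moment, only a fraction $O((\log m)/m)$ of the histories await their second visit. The scores then remain close together, which strengthens the restoring force by a diverging factor. An average over histories loses this effect. We know of no earlier proof that the randomly drawn game has an Eulerian orbit at any fixed $\alpha>0$ as $m\to\infty$. Our initial scores depend on the strategies, so the result does not contradict predictions for zero or independently drawn initial scores.

Section 2 states the results. Section 3 proves the two statements in which the bias prevails. Section 4 constructs the trails, and Secs. 5–7 construct initial scores which generate them. Section 8 concludes.

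The game is defined as follows. The number $N$ of agents is odd. A *history* $\mu$ is a binary word of length $m$, and the letters $0,1$ stand for the outcomes $-1,+1$. Agent $i$ holds two *strategies* $a_{i,+},a_{i,-}\in\{-1,1\}^P$, all of whose entries are independent fair signs. At each turn every agent plays the entry of her higher-scoring strategy at the current history. The minority action is the outcome. Every strategy gains one point if it recommended that action and loses one otherwise. The outcome is then appended to the history, whose oldest letter is dropped.

## 2 Eulerian orbits of the map

Put $\omega_i=(a_{i,+}+a_{i,-})/2$ and $\xi_i=(a_{i,+}-a_{i,-})/2$. Let $\theta_i\in\mathbb R$ be half the initial score difference of agent $i$. Let $x_\mu[t]$ be the sum of the outcomes which have followed $\mu$ before turn $t$. In the absence of ties, the attendance and the outcome are

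$$A[t]=\sum_{i=1}^N\Big(\omega_i^{\mu[t]}+\xi_i^{\mu[t]}\operatorname{sgn}(\theta_i+\xi_i\cdot x[t])\Big),\qquad b[t]=-\operatorname{sgn}A[t].\tag{1}$$

For $N\le P^2$, with probability tending to one no two of the strategies drawn are equal or opposite. Every $\theta$ then comes from a common score vector satisfying the condition $S_R=-S_{\bar R}$ of Ref. [8].

The history moves on the de Bruijn graph, which has $P$ vertices and $2P$ edges. We call the state $(\theta,\mu[0])$ *Eulerian* if the first $2P$ turns use every edge once and no agent is tied during them. Then $x[2P]=0$ and $\mu[2P]=\mu[0]$, so the orbit is periodic. It is perfectly efficient, in the sense that the outcomes following each history alternate for ever. As there are no ties, it is an orbit both of the original MG and of the deterministic game of Ref. [8].

Below, $c,C$ denote positive absolute constants. "With high probability" means with probability tending to one as $m\to\infty$, uniformly in the stated range of $N$.

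**Theorem 1.** *There is a constant $C_0$ such that the following hold when*
$$C_0\,P(\log m)^2/m\le N\le P^2 .$$

*(i) With high probability, at least $\exp(c\min(N,P))$ different Eulerian trails are generated by Eulerian states satisfying $|A[t]|\ge\sqrt N/(4m^2)$ for all $t$.*

*(ii) There is a randomized rule for choosing $(\theta,\mu[0])$ from the strategies with the following property. For each fixed $\varepsilon\in\mathbb R^N$ with $\|\varepsilon\|_\infty\le\sqrt N/m^7$, with high probability both $(\theta,\mu[0])$ and $(\theta+\varepsilon,\mu[0])$ are Eulerian and generate the same trail.*

The margin in (i) means that fewer than $\sqrt N/(8m^2)$ agents cannot change any outcome, however they behave. Part (ii) allows a shock to every agent's scores at once.

**Theorem 2.** *There is a constant $c_0>0$ such that, if $N\le c_0P/m^3$, with high probability no state is Eulerian.*

For comparison, we record what happens when the history is averaged out. Given choices $\sigma\in\{-1,1\}^N$, write $A^\mu(\sigma)=\sum_i(\omega_i^\mu+\sigma_i\xi_i^\mu)$. Define the direction of the bias by $u_\mu=-\operatorname{sgn}\sum_i\omega_i^\mu$, with $\operatorname{sgn}0=0$.

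**Proposition 3.** *If $P\ge5N$, then with high probability*

$$-\frac1P\sum_\mu u_\mu\operatorname{sgn}A^\mu(\sigma)\ge\frac1{200}\qquad\text{for every }\sigma.\tag{2}$$

*On this event, the game with independent uniform histories and coin-tossed ties satisfies $\liminf_t u\cdot x[t]/t\ge1/200$ almost surely, from every initial state.*

Thus, at fixed $\alpha\ge5$, the same strategies give drift from every state under random histories, and exponentially many efficient orbits under real ones. The history frequencies are uniform in both cases.

## 3 Bias from the disorder

We call the set of all strategy entries at one history a *column*. Suppose $\sigma$ is independent of column $\mu$. The sums $A$ and $A'$ of the played and unplayed entries are then independent sums of $N$ fair signs, and $u_\mu=-\operatorname{sgn}(A+A')$. Hence

$$\mathbb E[-u_\mu\operatorname{sgn}A]=\mathbb P(|A|>|A'|)+\tfrac12\mathbb P(|A|=|A'|)=\tfrac12.\tag{3}$$

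*Proof of Proposition 3.* For fixed $\sigma$, the variables $X_\mu=-u_\mu\operatorname{sgn}A^\mu(\sigma)$ are independent, lie in $[-1,1]$ and have mean $1/2$. Convexity gives $\mathbb E\,3^{-X_\mu/2}\le\sqrt3/2$. Equation (2) therefore fails with probability at most $2^{P/5}(3^{1/400}\sqrt3/2)^P$, which tends to zero. Under random histories, Eq. (2) bounds the conditional mean increment of $u\cdot x[t]$ from below. The strong law for bounded martingale differences finishes the proof. ∎

With real histories, Eq. (3) still applies at the first visit to each vertex. We exploit this by starting the same orbit at two different times.

*Proof of Theorem 2.* A tie-free run of $2P$ turns is unchanged if each $\theta_i$ is replaced by $\lfloor\theta_i\rfloor+\frac12$ and truncated at $\pm(2P+\frac12)$. It therefore suffices to consider $P(4P+2)^N$ initial states.

Fix one, and reveal each column when the run first reaches its vertex. The agents' choices depend only on columns already revealed. By Eq. (3),

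$$M[t]=\sum_{\substack{t'<t\\ t'\text{ a first visit}}}\big(u_{\mu[t']}b[t']-\tfrac12\big)$$

is a martingale with bounded increments. Azuma's inequality and a union bound show that, with high probability, $|M[P]|$ and $|M[2P]|$ are at most $\lambda=C\sqrt{PNm}$ for all these states.

Suppose now that an Eulerian state exists. Split its period into halves I and II. Let $O$ be the set of vertices which are left once in each half. Let $M_{\rm I}$ and $M_{\rm II}$ belong to the runs starting at the beginnings of the two halves. The difference $M_{\rm I}[2P]-M_{\rm I}[P]$ counts first visits to the vertices left only in II. The sum $M_{\rm II}[P]$ counts the same visits, together with the visits to $O$ during II. Therefore

$$\Big|\sum_{\mu\in O}\big(u_\mu b_\mu^{\rm II}-\tfrac12\big)\Big|\le3\lambda,$$

where $b_\mu^{\rm II}$ is the outcome at $\mu$ during II. The same holds for I. Since $b^{\rm I}_\mu=-b^{\rm II}_\mu$, adding the two sums gives $|O|\le6\lambda$.

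On the other hand, let $e_0,e_1,\dots$ be the edges of a stationary unbiased walk on the graph. The edges $e_0$ and $e_{m+1}$ are independent, so $\mathbb P(e_0\in{\rm I},\,e_{m+1}\in{\rm II})=1/4$. By stationarity, $\mathbb P(e_0\in{\rm I},\,e_1\in{\rm II})\ge1/(4m+4)$. On this event the vertex between $e_0$ and $e_1$ lies in $O$ or is the endpoint of I. That vertex is uniformly distributed, so $|O|+1\ge P/(4m+4)$. The two bounds on $|O|$ force $N\ge cP/m^3$. ∎

## 4 Trails in μ-space

We now begin the proof of Theorem 1, assuming throughout that $m$ is large. We need trails on which few vertices are half used at any time, but whose first exits can be prescribed almost freely.

Joining necklaces into an Eulerian trail is classical [11]. Grouping words by their least subword is the minimizer idea of sequence analysis [12]. The scale $P(\log m)/m$ also occurs as the discrepancy of the lexicographically least de Bruijn sequence [13].

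Set
$$n=m+1,\qquad k=2\lceil50\log_2m\rceil,\qquad \ell=n2^{n-k}\le Pm^{-98}.$$
An edge is a word of length $n$. Its rotations form a *necklace*, which is a closed walk in the graph. Let $e^*$ be the lexicographically least word of a necklace. If $e^*$ has no $0$ after position $k$, assign the necklace to the *backbone*. Otherwise its *label* is the prefix of $e^*$ ending at the first $0$ after position $k$. A label has length greater than $k$ and contains at most $k+1$ zeros.

A *block* is the union of the necklaces with a given label, and has at most $\ell$ edges. Within a block or the backbone, in-degree equals out-degree at every vertex. A vertex is *interior* if both its outgoing edges lie in one block. Let $Z$ be the set of all other vertices.

**Lemma 4.** *We have $|Z|\le C_1P(\log m)/m$ for an absolute constant $C_1\ge1$. The backbone is connected. Each block has a root vertex on the backbone, which can be reached from any vertex of the block in at most $3n$ steps within the block.*

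*Proof.* Change a $0$ at position $j$ of $e^*$ into a $1$. No rotation decreases, and the old prefix of length $j-1$ is still present. The new least rotation therefore begins with that prefix. This has two consequences:

- Changing a $0$ beyond the label preserves the label.
- Changing the last $0$ gives a backbone necklace, provided no other $0$ lies beyond position $k$.

If $\mu\in Z$, the first fact shows that either $\mu0$ is in the backbone or its last letter is one of the zeros of its label. Each necklace thus accounts for at most $k+1$ vertices of $Z$. There are $O(P/m)$ necklaces, which gives the bound.

Necklaces differing in one letter share a vertex. The second fact therefore connects every backbone necklace to $1^n$. It also shows that the necklace $q1\cdots1$, in the block with label $q$, shares a vertex with the backbone. Take this vertex as the root.

Starting from any edge of the block, mark its cyclic copy of $q$ and walk for $n$ steps. Append each dropped letter again if it is marked, and append $1$ otherwise. This walk stays in the block and reaches the necklace $q1\cdots1$. Following that necklace leads to the root. ∎

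Fix an Eulerian circuit of the backbone, with a starting point. When it first meets a root, insert an Eulerian circuit of the corresponding block. We call any trail obtained in this way *scheduled*.

**Lemma 5.** *One can assign a scheduled trail $\gamma(\beta)$ to each family $\beta$ of signs on the interior vertices, with the following property. If $\beta$ is uniform, the expected number of interior vertices $\mu$ whose first exit differs from $\beta_\mu$ is at most $Pm^{-45}$.*

*Proof.* We use the last-exit theorem [14]. In a connected graph with equal in- and out-degrees, take a spanning tree directed towards a root. A walk from the root which takes unused edges for as long as possible, using the tree edge last at each vertex, is an Eulerian circuit.

In each block give every non-root vertex a pointer. At an interior vertex this is the edge with outcome $-\beta_\mu$. At a vertex of $Z$ it is the only outgoing edge in the block. Choose one vertex on each cycle of pointers, and redirect the pointers along its path to the root in a fixed shortest-path tree. This produces a spanning tree, with at most $3n$ changes per cycle, and hence defines $\gamma(\beta)$. It remains to show that the expected total number of cycles is $O(Pm^{-47})$.

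Let $Q$ be the transition matrix on block edges which chooses the next edge uniformly within the same block. It is doubly stochastic. The expected number of pointer cycles of length $t$ is at most $\operatorname{tr}Q^t/t$. Put $p=\lfloor m/2\rfloor$. The graph has at most $2^p\le\sqrt P$ cycles shorter than $p$, so we may assume $t\ge p$.

Weight each path $(e_0,\dots,e_p)$ by the product of its transition probabilities. Call it *good* if neither $e_0$ nor $e_p$ contains a repeated subword of length $k/2$, and at least $p/3$ of the last $p$ letters of $e_p$ are zeros. By double stochasticity, the other paths have total weight at most $2P(n^22^{-k/2}+e^{-cm})$.

Consider a step of a good path at which $e_j$ ends in $0$. It has probability $1/2$ unless this $0$ belongs to the cyclic copy of the label $q$. Suppose two steps used the same position in $q$. Then $q=q'q''$, where both edges end in $q'$ and begin with $q''$. One of these words has length at least $k/2$. This gives a repeat in $e_p$ or in $e_0$, respectively, which is excluded. There are thus at most $k+1$ exceptional steps, and a good path has weight at most $2^{k+1-p/3}\le e^{-cm}$.

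A path is determined by $e_0$ and $e_p$. Consequently

$$\operatorname{tr}Q^t\le2P(n^22^{-k/2}+e^{-cm})+e^{-cm}\sum_{e,e'}Q^{t-p}(e',e)\le CPm^{-48}.$$

Dividing by $t$ and summing over $t\le P$ gives the required bound. ∎

We need some notation for scheduled trails. Each block, and each individual backbone edge, occupies a *window* of consecutive turns. The order of the windows is fixed. The two exits from $\mu\in Z$ lie in different windows, so its first outcome $\beta^0_\mu$ is the same on all scheduled trails. Extend $\beta^0$ by zero outside $Z$ and put

$$z[t]=x[t]-\tfrac12\beta^0 .$$

The value $z^j$ of $z$ at the start of window $j$ is supported on $Z$ and does not depend on the trail. Within the window, at most $\ell$ coordinates move, each by at most one.

Call the first visit to an interior vertex a *free* turn. Then

$$z_{\mu[t]}[t]=0\ \text{ at free turns},\qquad -b[t]\,z_{\mu[t]}[t]\in\{\tfrac12,1\}\ \text{ at all other turns}.\tag{4}$$

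Finally, let $t_1<t_2$ be the two visits to a vertex $\mu$. Let $\Delta_\mu$ be $x[t_2]-x[t_1]$ with coordinate $\mu$ set to zero. Its entries lie in $\{0,\pm1\}$.

## 5 The restoring force

Divide the agents into three groups, of sizes $N_2=\lfloor N/2\rfloor$, $N_3=\lfloor N/m^6\rfloor$ and $N_1=N-N_2-N_3$. Group 1 will supply the restoring force. Group 2 will be frozen in a way which keeps the attendance away from zero at free turns. Group 3 will correct the remaining errors.

Until the end of the proof, attendances are evaluated along a proposed trail, using its own $x[t]$ and $b[t]$. If $-b[t]A[t]>0$ at all $2P$ turns, induction shows that the game follows that trail.

For a large absolute constant $\Lambda$, fixed in Sec. 7, set

$$w=\frac{N}{\Lambda\log m},\qquad r=\frac{\sqrt w}{m^6},\qquad\delta=\frac{\sqrt N}{m^2},\qquad C_0=2C_1\Lambda .$$

Then $N\ge w\ge\max(|Z|+\ell,\,P/m)$ and $r^2/\ell\ge m^{85}$. In particular, $\|x[t]\|^2$ and $\|z[t]\|^2$ are at most $w$, where $\|\cdot\|$ is the Euclidean norm. Call $\mu$ *near* if $\|\Delta_\mu\|\le\sqrt w/m^2$, and *far* otherwise. All interior vertices are near.

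Fix a shock $\varepsilon$ as in Theorem 1, so that $\|\varepsilon\|_\infty\le r/2$. The construction will not depend on it. A probability is *negligible* if it is smaller than every power of $1/P$. Such bounds survive unions over all agents and turns.

For $i$ in group 1, take independent centred Gaussian variables $\zeta_i$ of variance $w$ and set $\theta_i=\zeta_i-\frac12\xi_i\cdot\beta^0$. The agent's choice at turn $t$ is then $\operatorname{sgn}(\zeta_i+\xi_i\cdot z[t])$. Call her *active* in window $j$ if $|\zeta_i+\xi_i\cdot z^j|\le r$, and *idle* otherwise. She is active with probability $O(m^{-6})$.

For a turn $t$ in window $j$, at vertex $\mu$, define

$$W[t]=W_{j\mu}=\sum_{i\text{ idle}}\big(\omega_i^\mu+\xi_i^\mu\operatorname{sgn}(\zeta_i+\xi_i\cdot z^j)\big),$$

$$V_\varepsilon[t]=\sum_{i\text{ active}}\big(\omega_i^\mu+\xi_i^\mu\operatorname{sgn}(\zeta_i+\varepsilon_i+\xi_i\cdot z[t])\big),\qquad V=V_0 .$$

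There are at most $2P$ variables $W_{j\mu}$, and they do not depend on the trail. An interior vertex belongs to just one window, and there we write $W_\mu$. By symmetry, $\mathbb EW_\mu=0$.

Let $\mathcal D$ be the σ-field generated by:

- the variables $\zeta_i$;
- the entries of group 1 in the columns of $Z$;
- in each interior column, the entries of the agents active in its window.

For a fixed trail, $V[t]$ and $V_\varepsilon[t]$ are $\mathcal D$-measurable. So is $W_{j\mu}$ for $\mu\in Z$.

**Lemma 6.** *There is $c_1>0$, independent of $\Lambda$, such that the following hold for every fixed scheduled trail, with $\kappa=c_1N/\sqrt w=c_1\sqrt{\Lambda N\log m}$.*

*(a) At free turns, $\mathbb EV[t]=o(1)$. At other turns, $-b[t]\,\mathbb E(W[t]+V[t])\ge2\kappa$.*

*(b) Outside a negligible event in $\mathcal D$, all turns satisfy*
$$|V[t]-\mathbb EV[t]|\le\delta/100,\qquad|V_\varepsilon[t]-V[t]|\le\delta/20,$$
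*and all near vertices satisfy*

$$-\sum_{t\in\{t_1,t_2\}}b[t]\,(W[t]+V[t])\ge\kappa.\tag{5}$$

*Proof.* By Hoeffding's inequality, $|\xi_i\cdot(z[t]-z^j)|\le r/2$ for all $i$ and $t$ outside a negligible event. Then no idle agent switches, and $W+V_\varepsilon$ is the true attendance of group 1. The means of these two quantities thus differ by $o(1)$.

Let $\varphi(y)=\mathbb E\operatorname{sgn}(\zeta_i+y)$ and $Y=\sum_{\nu\ne\mu}\xi_i^\nu z_\nu[t]$. The mean action of agent $i$ is

$$\tfrac14\,\mathbb E\big[\varphi(Y+\varepsilon_i+z_\mu[t])-\varphi(Y+\varepsilon_i-z_\mu[t])\big].\tag{6}$$

We have $\mathbb P(|Y|\le\sqrt w)\ge1/2$. The function $\varphi$ is increasing, with $\varphi'\ge c/\sqrt w$ on $[-2\sqrt w,2\sqrt w]$. Equations (4) and (6) give (a).

Since $|\varphi''|\le C/w$, the shock changes the mean of $V[t]$ by $O(Nr/w)+o(1)=o(\delta)$. Both $V[t]$ and $V_\varepsilon[t]$ are sums of independent bounded terms, with total variance $O(Nm^{-6})$. Bernstein's inequality bounds the probability of a deviation $\delta/100$ by $2e^{-cm^2}$.

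At a near vertex, an agent makes different choices at the two visits with probability at most $C(\|\Delta_\mu\|+1)/\sqrt w=O(m^{-2})$. If she does not, her contributions to the two visits cancel. With the true attendance in place of $W+V$, the left side of Eq. (5) therefore has variance $O(Nm^{-2})$ and mean at least $2\kappa-o(1)$. Bernstein's inequality again makes failure negligible. Finally, Eq. (5) is an event in $\mathcal D$, because $W_\mu$ cancels when $\mu$ is interior. ∎

## 6 Frozen agents

There is no restoring force at a free turn, and there may be many more free turns than agents. We therefore let the disorder choose these outcomes, and require only that it choose them by a clear margin.

This is a constraint of symmetric-perceptron type. The use of symmetry in the second moment follows Aubin, Perkins and Zdeborová [15]. Comparison with a planted model is also standard in that setting [15,16]. We prove the version that we need.

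For $i$ in group 2, set $\theta_i=3P\sigma_i$ with $\sigma_i=\pm1$. These agents never switch along an Eulerian trail, with or without the shock. Their attendance is $U_\mu=\sum_{i\in\text{group }2}(\omega_i^\mu+\sigma_i\xi_i^\mu)$. At interior vertices put

$$G_\mu=W_\mu+U_\mu,\qquad\beta_\mu=-\operatorname{sgn}G_\mu .$$

If $G_\mu=0$, use an independent fair coin attached to $\mu$. Our trail will be $\gamma=\gamma(\beta)$. It remains to choose $\sigma$.

Let $\mathcal F$ be generated by the strategies and variables $\zeta_i$ of group 1, and by the vectors $\omega_i$ of group 2. Put
$$F_\mu=W_\mu+\sum_{i\in\text{group }2}\omega_i^\mu,\qquad T_\mu=\{i\in\text{group }2:\omega_i^\mu=0\}.$$
Given $\mathcal F$, the entries $\xi_i^\mu$ with $i\in T_\mu$ are independent fair signs.

Fix a smooth even function $\psi:\mathbb R\to[0,1]$ which vanishes on $[-1,1]$ and equals one outside $[-2,2]$. For interior $\mu$ define

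$$f_\mu(y)=\psi\Big(\frac{y+F_\mu}\delta\Big)\psi\Big(\frac{y-F_\mu}\delta\Big),\qquad g_\mu(\sigma)=\frac{f_\mu(\sum_{i\in T_\mu}\sigma_i\xi_i^\mu)}{\mathbb E[f_\mu(\sum_{i\in T_\mu}\xi_i^\mu)\mid\mathcal F]}.$$

On the negligible event $|T_\mu|<N/10$, set $g_\mu=1$ instead. Otherwise $g_\mu>0$ implies $|G_\mu|\ge\delta$. The function $1-f_\mu$ is supported on two intervals of length $4\delta$, and the sum has atoms of size $O(N^{-1/2})$. Hence

$$0\le g_\mu\le1+Cm^{-2},\qquad\operatorname{Var}(g_\mu\mid\mathcal F)\le Cm^{-2}.\tag{7}$$

**Lemma 7.** *The variable $L=2^{-N_2}\sum_\sigma\prod_\mu g_\mu(\sigma)$ satisfies $\mathbb E(L-1)^2=o(1)$.*

*Proof.* Condition on $\mathcal F$ throughout. Then $\mathbb EL=1$. Fix a column with $M=|T_\mu|\ge N/10$. For two configurations let $\tau_i=\sigma_i\sigma'_i$, and let $\bar\tau_\mu$ be the average of $\tau$ over $T_\mu$.

The function $g_\mu$ is even and symmetric in the $M$ signs $\sigma_i\xi_i^\mu$. Its Fourier–Walsh expansion gives

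$$\mathbb E\,g_\mu(\sigma)g_\mu(\sigma')=1+\sum_{j\ge2}\pi_jK_j .$$

Here $\pi_j\ge0$ is the squared weight in degree $j$, and $K_j$ is the average of $\prod_{i\in S}\tau_i$ over the $j$-element subsets $S$ of $T_\mu$. By Eq. (7), $\sum_{j\ge2}\pi_j\le Cm^{-2}$.

We have $K_0=1$, $K_1=\bar\tau_\mu$ and
$$(M-j)K_{j+1}=M\bar\tau_\mu K_j-jK_{j-1}.$$
Thus $K_2$ and $K_3$ are $O(\bar\tau_\mu^2+1/M)$. If $|\bar\tau_\mu|\le1/2$ and $j\le M/4$, the recurrence gives $|K_{j+1}|\le\max(|K_j|,|K_{j-1}|)$. Therefore $|K_j|\le C(\bar\tau_\mu^2+1/M)$ for $2\le j\le M/4$. This bound is trivial when $|\bar\tau_\mu|>1/2$.

For the higher degrees, take discrete derivatives in two of the signs. Since $|f_\mu''|\le C\delta^{-2}$,
$$\sum_j\frac{j(j-1)}{M(M-1)}\pi_j=\mathbb E(\partial_1\partial_2g_\mu)^2\le C\delta^{-4}.$$
It follows that $\sum_{j>M/4}\pi_j\le C\delta^{-4}$.

Multiply over the independent columns, average over uniform $\tau$, and apply Hölder's inequality:

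$$\mathbb EL^2\le\exp\Big(\frac{CP}{m^2N}+\frac{CP}{\delta^4}\Big)\,\max_\mu\mathbb E_\tau\exp\big(CPm^{-2}\bar\tau_\mu^2\big).$$

The maximum is over the columns with $|T_\mu|\ge N/10$. An average of $M$ fair signs satisfies $\mathbb Ee^{\lambda\bar\tau^2}\le(1-2\lambda/M)^{-1/2}$ for $0\le\lambda<M/2$. As $N\ge P/m$, the right side is $1+o(1)$. ∎

We choose $\sigma$ with probability proportional to $\prod_\mu g_\mu(\sigma)$, and arbitrarily if $L=0$. Let $\mathbb P^*$ be the law with density $\prod_\mu g_\mu(\sigma)$ relative to the original disorder and an independent uniform $\sigma$. By Lemma 7, our joint law is within $o(1)$ of $\mathbb P^*$ in total variation. We may therefore work under $\mathbb P^*$.

Under $\mathbb P^*$, the σ-field $\mathcal F\supset\mathcal D$ has its original law, and group 3 remains independent. Each single column has density at most two relative to its original law. Hoeffding's inequality gives

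$$\mathbb P^*(|W_{j\mu}-\mathbb EW_{j\mu}|>\lambda)+\mathbb P^*(|U_\mu|>\lambda)\le6e^{-\lambda^2/(2N)}.\tag{8}$$

The next lemma lets us use the fixed-trail estimates of Lemma 6, although $\gamma$ depends on the disorder.

**Lemma 8.** *Under $\mathbb P^*$, the family $\beta$ is uniform and independent of $\mathcal D$. Outside a negligible event, the attendance of group 1 along $\gamma$ equals $W+V$ without the shock and $W+V_\varepsilon$ with it.*

*Proof.* Condition on $\mathcal D$ and $\sigma$. In each interior column, the entries of the idle agents and of group 2 are still unrevealed. These columns are independent, because the density factorizes. Negate all these entries in one column, together with its coin. This preserves $g_\mu$ and reverses $\beta_\mu$, which proves the first statement.

For the second, we need $|\xi_i\cdot(z[t]-z^j)|\le r/2$ whenever $i$ is idle in the window $j$ containing $t$. Since $\gamma$ is independent of $\mathcal D$, Hoeffding's inequality bounds the contribution of $Z$ by $r/4$, outside a negligible event.

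For the interior coordinates, condition also on group 2, the coins and all the $W_\mu$. This determines $\gamma$. The density depends on the idle entries only through the $W_\mu$. The columns therefore remain independent, and each is uniform subject to its sum $W_\mu$. If $I_j$ agents are idle, the entry of an idle agent's leading strategy has mean $W_\mu/I_j$, and her other entry has mean zero.

Outside a negligible event, $I_j\ge N/4$ and $|W_\mu|\le m\sqrt N$ for all $j$ and $\mu$. The interior contribution is then a sum of at most $\ell$ independent bounded terms, whose mean has magnitude at most $2\ell m/\sqrt N=o(r)$. Hoeffding's inequality bounds it by $r/4$ as well. ∎

## 7 Residual errors

Groups 1 and 2 will give the correct outcome at most turns. An exact orbit requires every turn to be correct. The next lemma shows how a fresh agent can be given a prescribed small mean action at all $2P$ turns simultaneously.

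**Lemma 9.** *Fix a scheduled trail and $h\in\mathbb R^{2P}$ with $\|h\|\le m^{-13}$. Suppose $h[t_1]=h[t_2]$ at every near vertex. There is a randomized rule for choosing an agent's $\theta$ from her random vector $\xi$ such that, for every $t$ and every real $\eta$ with $|\eta|\le\sqrt w$,*

$$\mathbb E\big[\omega^{\mu[t]}+\xi^{\mu[t]}\operatorname{sgn}(\theta+\eta+\xi\cdot x[t])\big]=h[t]+O(w^{-1/2}).$$

*Proof.* Put $R=m\sqrt w$. Define
$$v_\mu=\frac{16R\,(h[t_2]-h[t_1])}{\|\Delta_\mu\|^2}$$
at far vertices, and $v_\mu=0$ at near vertices. Also set

$$v'_\mu=4h[t_1]-\frac{v_\mu\,\Delta_\mu\cdot x[t_1]}{4R},\qquad H=\sum_\mu v_\mu\,\xi^\mu\,(\xi\cdot\Delta_\mu).$$

There are at most $w$ far vertices, and $|\Delta_\mu\cdot x[t_1]|\le\|\Delta_\mu\|^2$. Hence

$$\|v\|_1\le Cm^5\|h\|,\qquad\|v'\|\le C\|h\|,\qquad\Big(\sum_\mu v_\mu^2\|\Delta_\mu\|^2\Big)^{1/2}\le Cm^3\|h\|.$$

We use the following consequence of the Hanson–Wright inequality [17]. Take a quadratic form with zero diagonal and Hilbert–Schmidt norm $a\le1$, in independent centred variables bounded by one. Its absolute value exceeds one with probability at most $2e^{-c/a}$. Together with Hoeffding's inequality, this shows that $|H|\le1$, $|\xi\cdot v'|\le1$ and $|\eta+\xi\cdot x[t]|\le R$ outside a negligible event.

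If either of the first two inequalities fails, set $\theta=3P$. Otherwise, take $\theta$ uniform on $[-R,R]$ with probability $(1+H)/4$, and take $\theta=\pm3P$ with probabilities $(3-H)/8\pm\xi\cdot v'/4$. Outside the negligible event, the mean choice given $\xi$ is

$$\frac{(1+H)(\eta+\xi\cdot x[t])}{4R}+\frac{\xi\cdot v'}2 .$$

This expression is bounded by a power of $P$, so the exceptional event changes expectations negligibly. Multiply by $\xi^\nu$, where $\nu=\mu[t]$, and average. The entries of $\xi$ are independent and symmetric with variance $1/2$, and $(\Delta_\mu)_\mu=0$. We obtain

$$\frac{v'_\nu}4+\frac{v_\nu\,\Delta_\nu\cdot x[t]}{16R}+\frac{2x_\nu[t]+\sum_\mu v_\mu x_\mu[t](\Delta_\mu)_\nu}{16R}.$$

At both visits to $\nu$, the first two terms add up to $h[t]$. The last has magnitude at most $(2+\|v\|_1)/(16R)$. ∎

*Proof of Theorem 1.* Work under $\mathbb P^*$. By Lemma 8, the conclusions of Lemma 6 apply to $\gamma$, with the expectations evaluated for a fixed trail. Define the margin and deficit of the first two groups by

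$$\Gamma[t]=-b[t]\,\big(W[t]+V[t]+U_{\mu[t]}\big),\qquad d[t]=\max(0,\ \delta/2-\Gamma[t]).$$

*The deficits are small.* At a free turn with $b[t]=\beta_\mu$, we have $\Gamma[t]\ge|G_\mu|-|V[t]|\ge\delta/2$. By Lemma 5, the expected number of other free turns is at most $Pm^{-45}$.

At a turn which is not free,
$$\Gamma[t]\ge2\kappa-|W_{j\mu}-\mathbb EW_{j\mu}|-|U_\mu|-\delta/100 .$$
A deficit requires one of the two absolute values to exceed $\kappa/2$. By Eq. (8), this has probability at most $6m^{-c_1^2\Lambda/8}$ for each pair $(j,\mu)$. Fix $\Lambda$ so that this is at most $m^{-45}$.

By Markov's inequality, with high probability at most $Pm^{-44}$ turns are exceptional in either of these ways. Equation (8) with $\lambda=m\sqrt N$ shows that every deficit is at most $3m\sqrt N$. Since $P\le mN$, we get $\|d\|\le Nm^{-20}$.

*The deficits can be removed.* At a far vertex set $D[t]=-b[t]d[t]$. At a near vertex set
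$$D[t_1]=D[t_2]=-b[t_1]d[t_1]-b[t_2]d[t_2].$$
In the latter case Eq. (5) gives $\Gamma[t_1]+\Gamma[t_2]\ge\kappa\ge\delta$, because $U_\mu$ cancels. Hence at most one of the two visits has a deficit, and the other can absorb the correction. In all cases,

$$\Gamma[t]-b[t]D[t]\ge\delta/2 .$$

The vector $h=D/N_3$ satisfies the hypotheses of Lemma 9. Both $h$ and $\gamma$ are independent of group 3, so we apply the rule of that lemma independently to each of its agents. Their total attendance has conditional mean $D[t]+O(N_3/\sqrt w)=D[t]+o(\delta)$, with or without the shock. Since $\delta^2/N_3\ge m^2$, deviations larger than $\delta/20$ are negligible.

Adding the three groups gives, with high probability,

$$-b[t]A[t]\ge\frac\delta2-\frac\delta{20}-\frac\delta{20}-o(\delta)\ge\frac\delta4$$

at every turn, both for $\theta$ and for $\theta+\varepsilon$. Almost surely there are no ties, since each $\theta_i$ is either $\pm3P$ or drawn from a continuous law. The game therefore follows $\gamma$ for ever. This proves (ii), and gives one trail as in (i).

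*There are exponentially many trails.* Return to the original law of the disorder. Call $\sigma$ successful if its trail is generated by an Eulerian state with margin $\delta/4$, and at most $Pm^{-44}$ first exits differ from $\beta(\sigma)$. With high probability $L\ge1/2$, and our rule gives the successful configurations probability at least $1/2$. By Eq. (7), they form a fraction at least $e^{-CP/m^2}$ of all configurations.

Suppose they yield $J$ different trails. Let $\Phi$ be the fraction of all pairs $(\sigma,\sigma')$ for which $\beta(\sigma)$ and $\beta(\sigma')$ differ in at most $2Pm^{-44}$ places. The Cauchy–Schwarz inequality gives
$$\Phi\ge e^{-2CP/m^2}/J .$$

All but a fraction $e^{-cN}$ of pairs differ in at least $N_2/4$ coordinates. Fix such a pair and condition on $\mathcal D$. In an interior column write $G_\mu(\sigma)=X+Y$ and $G_\mu(\sigma')=X-Y$. Given $T_\mu$, the variables $X$ and $Y$ are independent sums of fair signs. The first has at most $N$ terms, and with probability tending to one the second has at least $N/20$. By the central limit theorem, $|Y|>|X|$ with probability at least $c$. In that case $\beta_\mu(\sigma)\ne\beta_\mu(\sigma')$.

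There are at least $P/2$ interior columns, and they are independent. Thus $\mathbb E\Phi\le e^{-cN}+e^{-cP}$. Since $P/m^2=o(\min(N,P))$, Markov's inequality gives $J\ge\exp(c\min(N,P))$ with high probability. All scheduled trails begin with the same edge, so these trails are also distinct as cycles. ∎

## 8 Conclusion

For the sign-payoff MG with random strategies from the full space, tie-free Eulerian orbits exist with high probability up to $\alpha\sim m/(\log m)^2$, and are absent beyond $\alpha\sim m^3$. Small quenched disorder is therefore unnecessary for perfect anti-persistence. At any fixed $\alpha\ge5$, the history-averaged score increment has a positive component in one fixed direction at every state, and yet the real game has exponentially many bounded orbits. No finite value of $\alpha$ makes the real-history game inefficient from all initial conditions.

The results are asymptotic, and our constants require very large $m$. The stability proved is persistence of the outcome sequence under the perturbations of Theorem 1. We have not shown recovery from a wrong outcome, or convergence to these orbits from initial scores chosen independently of the strategies. The exact power of $m$ at which Eulerian orbits disappear remains open, as does the existence of longer periodic orbits beyond that point.

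## References

1. D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).
2. R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).
3. D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).
4. J.A.F. Heimel and A.C.C. Coolen, Phys. Rev. E **63**, 056121 (2001).
5. A. Cavagna, Phys. Rev. E **59**, R3783 (1999).
6. D. Challet and M. Marsili, *Relevance of memory in Minority Games*, cond-mat/0004196.
7. A.C.C. Coolen, *Generating functional analysis of Minority Games with real market histories*, cond-mat/0410335.
8. P. Jefferies, M.L. Hart and N.F. Johnson, *Deterministic Dynamics in the Minority Game*, cond-mat/0103259.
9. K. Wawrzyniak and W. Wiślicki, arXiv:0907.3231 and arXiv:1112.0210.
10. K.H. Ho, W.C. Man, F.K. Chow and H.F. Chau, *Memory is relevant in the symmetric phase of the minority game*, cond-mat/0411554.
11. H. Fredricksen and J. Maiorana, Discrete Math. **23**, 207 (1978).
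12. M. Roberts et al., Bioinformatics **20**, 3363 (2004); R. Chikhi et al., *On the representation of de Bruijn graphs*, arXiv:1401.5383.
13. J. Cooper and C. Heitsch, Discrete Math. **310**, 1152 (2010).
14. T. van Aardenne-Ehrenfest and N.G. de Bruijn, Simon Stevin **28**, 203 (1951).
15. B. Aubin, W. Perkins and L. Zdeborová, *Storage capacity in symmetric binary perceptrons*, arXiv:1901.00314.
16. W. Perkins and C. Xu, *Frozen 1-RSB structure of the symmetric Ising perceptron*, STOC 2021; E. Abbe, S. Li and A. Sly, *Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron*, FOCS 2021.
17. M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013).
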